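# Distributed Average Tracking and Optimisation With Delay Jitter: Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the delay compensated average tracker that Ojha and Rajawat use for optimisation over a directed graph. The tracker runs consensus with gain $\kappa$ and divides the result by the response to a pilot signal. This is exact when all links share one delay, or when each link has a constant delay. We determine its worst-case error when the delays, bounded by $\tau$, vary with both link and time. On every strongly connected network of $N$ nodes, whatever the weights, the error is $O(\kappa\tau N)$. If the weights are reversible, it is $O(\kappa\tau\sqrt{\log N})$. The one-way and two-way rings attain these orders until the error becomes constant. The same orders govern the limit of ordinary delayed consensus and the bias of the optimisation algorithm.

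## I. Introduction

In distributed optimisation, nodes minimise a sum of private functions by exchanging messages with their neighbours. When messages are broadcast, a sender need not know who hears it, and the natural weights are row-stochastic. FROST [2] converges linearly with such weights if there are no delays. To accommodate delays, Ojha and Rajawat [1] average the gradients with the tracker of Du et al. [3]. A known square wave travels with the data, and its attenuation is divided out. In [1], all links have the same delay at any given time. We ask what the pilot can guarantee under *jitter*, when each link has its own varying delay. How small must the gain be, and how does this depend on the network?

Bounded delays do not prevent agreement [4], but they move the agreed value. This value is known in closed form for constant delays [5], [6], [7]. For independent random delays, Lee [8] bounds the mean of the error. Frasca and Hendrickx [9] bound the mean square error of random schemes that preserve the average in expectation. Other protocols recover the exact average with more information, using column-stochastic weights under delays [6], [10], or additional memory on time-varying broadcast graphs [11]. We know of no earlier sharp bound on the displacement of the consensus value under arbitrary bounded delays.

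We show that, for data in $[0,1]$, the largest error over networks of $N$ nodes is

$$\Theta\big(\min\{1,\kappa\tau N\}\big)\ \text{ in general},\qquad \Theta\big(\min\{1,\kappa\tau\sqrt{\log N}\}\big)\ \text{ for reversible weights}.$$

Thus no gain chosen from the delay alone is accurate on all networks. However, knowing $N$ is enough, even when the network mixes arbitrarily slowly. The proof bounds the length of one extremal trajectory. Related length bounds without delays are known for bidirectional and cut-balanced dynamics [12], [13], where they depend on the smallest weight or the balance constant, and for gradient descent on quadratics [14], where the square root of the logarithm of the condition number appears. Our bounds allow delays and do not depend on the weights.

Sections II and III fix notation and terminology. Section IV formulates the problem. Section V identifies the worst delays and describes the optimisation algorithm. Section VI proves the upper bounds, and Section VII proves matching lower bounds. Section VIII concludes.

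## II. Notation

Bold letters denote points of $\mathbb R^n$, and $|\mathbf z|$ is the Euclidean length. Vectors indexed by nodes are written in plain letters. For these, inequalities, absolute values, positive and negative parts $y_\pm$, and the minimum $y\wedge\eta$ are taken entrywise. With $u$ the probability vector defined below, we write

$$\langle y,y'\rangle=\sum_iu_iy_iy'_i,\qquad \|y\|^2=\langle y,y\rangle,\qquad \|y\|_1=\sum_iu_i|y_i|\le\|y\|.$$

Time is an integer, and $\sum_t$ runs over $t\ge0$ unless stated otherwise.

## III. Terminology for the Network

The network has $N\ge2$ nodes and a row-stochastic matrix $A=(a_{ij})$, where $a_{ij}>0$ means that $i$ hears $j$. Self-loops are allowed. The graph is strongly connected, so a unique positive probability vector $u$ satisfies $u^{\top}A=u^{\top}$. The matrix $A$ does not increase $\|\cdot\|$ or $\|\cdot\|_1$. It is *reversible* if $u_ia_{ij}=u_ja_{ji}$ for all $i,j$, that is, if it is self-adjoint. Symmetric weights are reversible, as are equal-neighbour weights on an undirected graph.

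For a gain $0<\kappa\le1/2$, put $W=(1-\kappa)I+\kappa A$, $L=I-W$ and $Q_{ij}=u_iW_{ij}$. The Dirichlet form is

$$\mathcal D(y)=\langle y,Ly\rangle=\tfrac12\sum_{i,j}Q_{ij}(y_i-y_j)^2 .$$

Jensen's inequality gives the first of the following bounds. Expanding $\|y-Ly\|^2$ then gives the second:

$$\|Ly\|^2\le2\kappa\mathcal D(y),\qquad \|Wy\|^2\le\|y\|^2-\mathcal D(y).\tag{1}$$

The spectral gap $\gamma\in(0,2]$ is the largest number such that $\mathcal D(y)\ge\kappa\gamma\|y\|^2$ whenever $u^\top y=0$. It depends only on $A$. Our bounds involve

$$M=\min\{N,\sqrt{8/\gamma}\}\ge2 .$$

Give each pair $\{i,j\}$ the conductance $(Q_{ij}+Q_{ji})/2$, and let $R_{ij}$ be the effective resistance. We use three standard facts [15]: $R$ is a metric, and

$$(y_i-y_j)^2\le R_{ij}\mathcal D(y),\qquad \sum_{i\ne j}Q_{ij}R_{ij}=2(N-1).\tag{2}$$

The last two are Dirichlet's principle and Foster's theorem.

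## IV. Problem Formulation

The nodes wish to solve

$$\min_{\mathbf z\in\mathbb R^n}F(\mathbf z)=\frac1N\sum_if_i(\mathbf z)=\sum_iu_ih_i(\mathbf z),\qquad h_i=\frac{f_i}{Nu_i}.\tag{P1}$$

We make the following assumptions. The third is needed only in Theorem 2.

**A1.** The graph is strongly connected, and $0<\kappa\le1/2$.

**A2.** The delays $\tau_{ij}(t)$ are arbitrary elements of $\{0,\dots,\tau\}$, where $\tau\ge1$. We write $\varepsilon=\kappa\tau$.

**A3.** Every $h_i$ is $\sigma$-strongly convex and $\ell$-smooth.

Delayed consensus is the recursion

$$y_i(t+1)=(1-\kappa)y_i(t)+\kappa\sum_ja_{ij}\,y_j(t-\tau_{ij}(t)),\qquad t\ge0.\tag{3}$$

All later values lie within the range of any $\tau+1$ consecutive vectors. A lower bound at one node persists, and passes to its out-neighbours within $\tau+1$ steps with a fixed proportional loss. Hence the range shrinks by a fixed factor every $N(\tau+1)$ steps, and all nodes converge geometrically to a common limit [4].

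The tracker of [1], [3] runs two copies $r,s$ of (3) with the same delays. By linearity, each half period of its square wave, run to equilibrium, amounts to the experiment

$$r(t)=s(t)=0\quad(t<0),\qquad r(0)=b,\qquad s(0)=1 .$$

Here $b$ is the data and $s$ is the pilot. The output is the ratio $c_r/c_s$ of their limits. Since (3) is linear and preserves order, $c_r/c_s=w^\top b$ for a probability vector $w$ determined by the delays. The intended output is $u^\top b$. Our goal is to determine

$$E=\sup_{\text{delays}}\ \max_{b\in[0,1]^N}|w^\top b-u^\top b|=\sup_{\text{delays}}\ \tfrac12\sum_i|w_i-u_i| .\tag{4}$$

## V. Development of the Worst Case

### A. Average Tracking With Common or Constant Delays

The pilot is exact in two known cases [3], [5]. If $\tau_{ij}(t)$ does not depend on the link, then $u^\top r$ and $u^\top s$ solve the same scalar recursion with proportional initial data. If it does not depend on time, then

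$$u^\top y(t)+\kappa\sum_{i,j}u_ia_{ij}\sum_{d=1}^{\tau_{ij}}y_j(t-d)$$

is conserved, and both limits are attenuated by the factor $1+\kappa\sum_{i,j}u_ia_{ij}\tau_{ij}$. In either case $w=u$. An error therefore requires both kinds of variation.

### B. Average Tracking With Jitter

Fix $b\in[0,1]^N$. To raise the limit as far as possible, every link should deliver the largest value available to it. Define the *envelope* by $x(t)=b$ for $t\le0$ and

$$m(t)=\max_{0\le d\le\tau}x(t-d),\qquad x(t+1)=(1-\kappa)x(t)+\kappa Am(t)\quad(t\ge0).\tag{5}$$

Choosing the most recent maximiser shows that $x$ solves (3) for some delays with $\tau_{ij}(t)\le t$. These delays depend only on the sender and never reorder messages, so they can occur in a broadcast network. By induction, $x$ dominates every solution of (3) with the same history. Put

$$v(t)=x(t+1)-x(t),\qquad e(t)=\kappa A\big(m(t)-x(t)\big)\ge0,$$

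so that for $t\ge0$

$$x(t+1)=Wx(t)+e(t),\qquad v(t)=-Lx(t)+e(t).\tag{6}$$

The bias, upward speed and upward length of the envelope are

$$\beta=\lim_{t\to\infty}x_i(t)-u^\top b\in[0,1],\qquad \nu(t)=\|v_+(t)\|_1,\qquad V=\sum_t\nu(t)<\infty .$$

Let $\beta^*$ be the supremum of $\beta$ over $b$. By the symmetry $b\mapsto1-b$, it is exactly the worst-case error of ordinary consensus (3) started from a constant history.

### C. The Optimisation Algorithm

We consider the algorithm of [1] under conditions that leave jitter as its only source of error. The nodes know their $u_i$, start at a common point $\mathbf z_0$, and run each half period to equilibrium. Every average, including the initial one, is computed by the tracker. If $w^k$ is the vector $w$ of half period $k$, the updates are

$$\mathbf p_0=\sum_iw^0_i\nabla h_i(\mathbf z_0),\qquad \mathbf z_{k+1}=\mathbf z_k-\alpha\mathbf p_k,$$

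$$\mathbf p_{k+1}=\mathbf p_k+\sum_iw_i^{k+1}\big(\nabla h_i(\mathbf z_{k+1})-\nabla h_i(\mathbf z_k)\big).\tag{7}$$

## VI. Convergence Analysis

The main result is Theorem 1. Lemmas 1 and 2 reduce it to a bound on $V$. Lemmas 3–6 give this bound for general weights, and Lemmas 7–9 improve it for reversible weights. Theorem 2 then treats (7).

**Lemma 1.** *We have $E\ge\beta^*$. If $\varepsilon<1$, then $E\le(\beta^*+\varepsilon)/(1-\varepsilon)$.*

*Proof.* The delays of the envelope never refer to negative times. With those delays, $r(t)=x(t)$ and $s(t)=1$ for $t\ge0$. This proves the first claim.

Now fix arbitrary delays. For $0\le t\le\tau$ we have $s(t)\ge(1-\kappa)^\tau$, so $c_s\ge(1-\kappa)^\tau\ge1-\varepsilon$. Let $y=r-(u^\top b)s$. Let $y'$ solve (3) with the same delays and the constant history $y(0)$. Then $|\lim y'|\le\beta^*$.

The difference $y-y'$ solves (3), is bounded by $1$ in absolute value, and vanishes at time $0$. Its absolute value is therefore at most $\kappa t\le\varepsilon$ for $0\le t\le\tau$, and at most $\varepsilon$ afterwards. Thus $|c_r-(u^\top b)c_s|\le\beta^*+\varepsilon$. Divide by $c_s$. ∎

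**Lemma 2.** *Let $\tilde x(t)=x(t)-W^tb$. Then*

$$\sum_t\|e(t)\|_1=\beta\le\varepsilon V,\qquad \sum_t\mathcal D(x(t))\le3,\qquad \sum_t\mathcal D(\tilde x(t))\le2\beta .$$

*Proof.* By (6), $u^\top v(t)=\|e(t)\|_1$. Summing gives the equality, and also $\sum_t\|v_-(t)\|_1=V-\beta$. Moreover,

$$0\le e(t)\le\kappa\sum_{d=1}^{\tau}Av_-(t-d),\tag{8}$$

so $\beta\le\varepsilon(V-\beta)$.

Both $y=x$ and $y=\tilde x$ take values in $[0,1]^N$ and satisfy $y(t+1)=Wy(t)+e(t)$. By (1),

$$\|y(t+1)\|^2=\|Wy(t)\|^2+\langle y(t+1)+Wy(t),e(t)\rangle\le\|y(t)\|^2-\mathcal D(y(t))+2\|e(t)\|_1 .$$

Hence $\sum_t\mathcal D(y(t))\le\|y(0)\|^2+2\beta$. ∎

The next lemma is the key property of the envelope. A running maximum passes on each rise at once and each fall within $\tau$ steps. As a result, the rises obey an inequality that contains no delay.

**Lemma 3.** *For each node $j$ and integer $k$, there is a probability distribution $\theta_j(k,\cdot)$ on $\{k,\dots,k+\tau\}$, concentrated at $k$ if $v_j(k)\ge0$, such that*

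$$m_j(t+1)-m_j(t)=\sum_{k\le t}\theta_j(k,t)v_j(k).\tag{9}$$

*Consequently $v_+(t+1)\le Wv_+(t)$ for $t\ge0$, and $\nu$ is nonincreasing.*

*Proof.* Drop the index $j$. For $k<t\le k+\tau$ put

$$\Delta(k,t)=\Big(x(k)-\max_{k<k'\le t}x(k')\Big)_+,$$

and put $\Delta(k,t)=0$ for $t>k+\tau$. Then $\Delta(k,k+1)=v_-(k)$, and $\Delta(k,t)$ is nonincreasing in $t$. Telescoping the maxima over the intervals $[k,t]$ gives $m(t)-x(t)=\sum_{k<t}\Delta(k,t)$. Therefore

$$m(t+1)-m(t)=v_+(t)-\sum_{k<t}\big(\Delta(k,t)-\Delta(k,t+1)\big)\le v_+(t).$$

When $v(k)<0$, set $\theta(k,k)=0$ and $\theta(k,t)=(\Delta(k,t)-\Delta(k,t+1))/v_-(k)$ for $t>k$. This proves (9).

Finally, (5) gives

$$v(t+1)=(1-\kappa)v(t)+\kappa A\big(m(t+1)-m(t)\big),\tag{10}$$

and the right side is at most $Wv_+(t)$. ∎

It follows that the truncated rises have little total energy.

**Lemma 4.** *For $\eta>0$ and $t_0\ge0$,*

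$$\sum_{t\ge t_0}\mathcal D(v_+(t)\wedge\eta)\le2\eta\,\nu(t_0).$$

*Proof.* Put $y(t)=v_+(t)\wedge\eta$ and $B(t)=\|(v(t)-\eta)_+\|_1$. The vector $y'=(Wv_+(t))\wedge\eta$ satisfies $Wy(t)\le y'\le\eta$. Lemma 3 gives $y(t+1)\le y'$ and

$$u^\top\big(y'-Wy(t)\big)=B(t)-\|(Wv_+(t)-\eta)_+\|_1\le B(t)-B(t+1).$$

Hence

$$\|y(t+1)\|^2\le\|y'\|^2\le\|Wy(t)\|^2+2\eta\big(B(t)-B(t+1)\big).$$

By (1), the nonnegative quantity $\|y(t)\|^2+2\eta B(t)$ falls by at least $\mathcal D(y(t))$ in each step. At time $t_0$ it is at most $2\eta\nu(t_0)$. ∎

When this energy is small, the rapidly rising nodes are far from the falling nodes in effective resistance. Foster's theorem limits the flow that can circulate between such distant sets.

**Lemma 5.** *For all weights, $V\le160N$.*

*Proof. Step 1: a cycle estimate.* The off-diagonal part of $Q$ has equal inflow and outflow at every node. It is therefore a sum of simple directed cycles $C$ with weights $\omega_C>0$. Such decompositions are a standard tool for nonreversible chains; see [16]. Define

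$$R(C)=\sum_{(i,j)\in C}R_{ij},\qquad \Omega(\rho)=\sum_C\omega_C\min\{1,R(C)/\rho\}^2 .$$

The function $\Omega$ is nonincreasing, and (2) gives

$$\int_0^\infty\Omega(\rho)\,d\rho=2\sum_C\omega_CR(C)\le4N.\tag{11}$$

Suppose that $\phi\in[0,1]^N$ satisfies $|\phi_i-\phi_j|\le R_{ij}/\rho$ for all $i,j$. Differences sum to zero around a cycle, so for any $y$,

$$\langle\phi,Ly\rangle=\sum_C\omega_C\sum_{(i,j)\in C}\big(\phi_i-\min_C\phi\big)(y_i-y_j).$$

Each cycle has at most $N$ edges, and $\phi$ varies on it by at most $\min\{1,R(C)/\rho\}$. By Cauchy–Schwarz,

$$|\langle\phi,Ly\rangle|\le\sqrt{2N\,\Omega(\rho)\,\mathcal D(y)}.\tag{12}$$

*Step 2: rough times.* For each $t$ with $\nu(t)>0$, let $\eta(t)$ be the integer power of $2$ with $2\eta(t)<\nu(t)\le4\eta(t)$. Put $\rho_t=(t+1)/64$. Call $t$ *smooth* if

$$\mathcal D\big(v_+(t)\wedge\eta(t)\big)\le\eta(t)^2/\rho_t,$$

and *rough* otherwise.

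Fix a power $\eta$ of $2$, and let $T_\eta=\#\{t\ge0:\nu(t)>2\eta\}$. Since $\nu$ is nonincreasing, the times with $\eta(t)=\eta$ form an interval on which $t+1\le T_\eta$. By Lemma 4, their energies sum to at most $8\eta^2$. So at most $T_\eta/8$ of them are rough. Therefore

$$\sum_{t\text{ rough}}\nu(t)\le\frac12\sum_\eta\eta T_\eta=\frac12\sum_t\ \sum_{\eta<\nu(t)/2}\eta\le\frac V2 .$$

*Step 3: smooth times.* Let $t$ be smooth, and let $\mathcal S=\{i:v_i(t)\ge\eta(t)\}$. This set is nonempty because $\nu(t)>\eta(t)$. If $i\in\mathcal S$ and $v_j(t)\le0$, then $R_{ij}\ge\rho_t$ by (2). Hence

$$\phi_j=\Big(1-\min_{i\in\mathcal S}R_{ij}/\rho_t\Big)_+$$

equals $1$ on $\mathcal S$ and vanishes wherever $v(t)\le0$. It follows that $\langle\phi,v(t)\rangle\ge\nu(t)-\eta(t)\ge\nu(t)/2$. By (6) and (12),

$$\nu(t)/2\le\sqrt{2N\,\Omega(\rho_t)\,\mathcal D(x(t))}+\|e(t)\|_1 .$$

By (11), $\sum_t\Omega(\rho_t)\le256N$. Sum over the smooth times and use Step 2, Cauchy–Schwarz and Lemma 2. This gives

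$$V/4\le\sqrt{2N\cdot256N\cdot3}+1\le40N.\qquad∎$$

A simpler estimate is better on networks that mix quickly.

**Lemma 6.** *Let $\mu=\sqrt{8/\gamma}$. If $\varepsilon\mu\le1/3$, then $V\le2\mu$.*

*Proof.* For nonzero $y$ with $u^\top y=0$, (1) gives

$$\|y\|-\|Wy\|\ge\frac{\mathcal D(y)}{2\|y\|}\ge\frac12\sqrt{\kappa\gamma\mathcal D(y)}\ge\frac{\|Ly\|}{\mu}.$$

Subtracting the mean and telescoping gives $\sum_t\|LW^ty\|\le\mu\|y\|$ for every $y$. By (6),

$$v(t)=e(t)-LW^tb-\sum_{0\le k<t}LW^{t-1-k}e(k).$$

Let $P=\sum_t\|v(t)\|$, which is finite. By (8), $\sum_t\|e(t)\|\le\varepsilon P$. Since $\mu\ge2$, we obtain $P\le\mu+(\mu+1)\varepsilon P\le\mu+P/2$. Finally, $V\le P$. ∎

We turn to reversible weights. The first step concerns consensus without delays. Define

$$\Gamma(t)=\max_{y\in[0,1]^N}\mathcal D(W^ty).$$

This is nonincreasing, because $W$ maps $[0,1]^N$ into itself.

**Lemma 7.** *If $A$ is reversible, then $\sum_t\Gamma(t)\le\log_2M$.*

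The proof is in Appendix A. It uses the entropy method of Benjamini, Duminil-Copin, Kozma and Yadin [17].

We need the same estimate under jitter. Call a sequence $\varphi(t)\in[0,1]^N$, $t\ge-\tau$, *admissible* if

$$\varphi_j(t+1)=(1-\kappa)\varphi_j(t)+\kappa\sum_{d=0}^\tau\vartheta_j(t,d)\,[A\varphi(t-d)]_j\qquad(t\ge0),$$

where each $\vartheta_j(t,\cdot)$ is a probability distribution, concentrated at $0$ for all large $t$.

**Lemma 8.** *Let $A$ be reversible and $\varepsilon\le1/7$. There is a sequence $Y$ with $\sum_tY(t)\le26\log_2M$ such that $\mathcal D(\varphi(t))\le Y(t)$ for every admissible $\varphi$ and every $t\ge0$.*

*Proof.* Put

$$q(t)=\varphi(t+1)-\varphi(t),\qquad \xi(t)=\varphi(t+1)-W\varphi(t),\qquad S(t)=\sum_{k\ge t}\|q(k)\|^2 .$$

The last sum is finite because the recursion is eventually undelayed. For $t\ge\tau$ we have $|\xi(t)|\le\kappa\sum_{d=1}^\tau A|q(t-d)|$, and so

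$$\sum_{k\ge t}\|\xi(k)\|^2\le\varepsilon^2S(t-\tau).\tag{13}$$

The operator $L$ is self-adjoint with spectrum in $[0,1]$. Thus, whenever $y'=Wy+\xi$ and $q=y'-y$,

$$\mathcal D(y')-\mathcal D(y)=2\langle\xi-q,q\rangle+\mathcal D(q)\le2\langle\xi,q\rangle-\|q\|^2 .\tag{14}$$

The right side is at most $\|\xi\|^2$. It is also at most $2\|\xi\|^2-\|q\|^2/2$. Summing the latter bound along $\varphi$ gives

$$S(t)\le2\mathcal D(\varphi(t))+4\varepsilon^2S(t-\tau)\qquad(t\ge\tau).\tag{15}$$

For $t\ge0$ we have $|q(t)|\le\kappa$ and $\mathcal D(\varphi(t))\le\kappa/2$. Taking $t=\tau$ in (15) yields $S(0)\le\tau\kappa^2+\kappa+4\varepsilon^2S(0)$, so $S(0)\le2\kappa$. Let $Y(t)$ be the supremum of $\max\{\mathcal D(\varphi(t)),S(t)\}$ over admissible sequences. Then $Y(t)\le2\kappa$.

For $t\ge3\tau$, put $k=\lfloor t/3\rfloor$ and write $\varphi(t)=W^{t-2k}\varphi(2k)+\zeta$. Here $\zeta$ is the response to $\xi$ started from zero at time $2k$. By (13) and (14),

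$$\mathcal D(\zeta)\le\varepsilon^2S(2k-\tau)\le\varepsilon^2S(k).$$

Hence $\mathcal D(\varphi(t))\le2\Gamma(k)+2\varepsilon^2S(k)$. Together with (15), this gives $Y(t)\le4\Gamma(k)+8\varepsilon^2Y(k)$. Each $k$ arises from three values of $t$, so for every $T$,

$$\sum_{t=0}^TY(t)\le6\varepsilon+12\log_2M+24\varepsilon^2\sum_{t=0}^TY(t).$$

The claim follows because $24\varepsilon^2<1/2$, $6\varepsilon<1$ and $\log_2M\ge1$. ∎

The adjoint of the equation for $v$ produces admissible sequences, which we now use as test functions.

**Lemma 9.** *If $A$ is reversible and $\varepsilon\le1/7$, then $V\le20\sqrt{\log_2M}$.*

*Proof.* Fix $T\ge0$. Let $\psi(k)=0$ for $k>2T$, and let $\psi(2T)$ be the indicator of $\{j:v_j(2T)>0\}$. For $k<2T$, define backwards

$$\psi_j(k)=(1-\kappa)\psi_j(k+1)+\kappa\sum_{t=k}^{k+\tau}\theta_j(k,t)[A\psi(t+1)]_j .$$

The sequence $\varphi(t)=\psi(2T-t)$ is admissible, since $\theta_j(k,k)=1$ for $k<0$. Put

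$$J(k,t)=\kappa\sum_ju_j\,\theta_j(k,t)\,v_j(k)\,[A\psi(t+1)]_j .$$

Then $J(k,t)=0$ for $t\ge2T$. Also $J(k,t)\le0$ for $k<t$, because only falls are delayed in Lemma 3. For $0\le t<2T$, equations (9), (10) and self-adjointness give

$$\langle\psi(t+1),v(t+1)\rangle-\langle\psi(t),v(t)\rangle=\sum_{k\le t}J(k,t)-\sum_{t'\ge t}J(t,t').$$

Sum this over $T\le t<2T$. All terms on the right cancel or vanish, except the $J(k,t)$ with $k<T\le t$, which are nonpositive. Hence, by (6), Cauchy–Schwarz for $\mathcal D$, and Lemma 8,

$$\nu(2T)\le\langle\psi(T),v(T)\rangle\le\sqrt{Y(T)\,\mathcal D(x(T))}+\|e(T)\|_1 .$$

Since $\nu$ is nonincreasing, Lemma 2 now gives

$$V\le2\sum_{T\ge0}\nu(2T)\le2\sqrt{78\log_2M}+2\le20\sqrt{\log_2M}.\qquad∎$$

Combining the lemmas gives the main result.

**Theorem 1.** *Under A1 and A2, with $M=\min\{N,\sqrt{8/\gamma}\}$,*

$$\beta^*\le E\le200\,\kappa\tau M .$$

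*If $A$ is reversible, then*

$$\beta^*\le E\le25\,\kappa\tau\sqrt{\log_2M}.$$

*Proof.* Since $E\le1$, we may assume in each case that the claimed bound is below $1$. Then $\varepsilon\le1/7$, and Lemmas 1 and 2 give

$$\beta^*\le E\le\tfrac76\,\varepsilon\,\big(1+\sup_bV\big).$$

In the first case $\varepsilon M<1/3$, so Lemma 5 or Lemma 6 gives $V\le160M$, according to which term attains the minimum in $M$. In the second case, apply Lemma 9. ∎

The next theorem shows that the tracking errors of successive half periods have a bounded total effect.

**Theorem 2.** *Let A1–A3 hold and $0<\alpha\le1/\ell$. Let $\mathbf z^*$ solve (P1), and put $G=\max_i|\nabla h_i(\mathbf z_0)|$. For all delays, the iterates (7) converge to a point $\mathbf z_\infty$, and*

$$|\mathbf z_k-\mathbf z_\infty|\le(1-\alpha\sigma)^k\frac G\sigma,\qquad |\mathbf z_\infty-\mathbf z^*|\le2E\Big(1+\frac\ell\sigma\Big)\frac G\sigma .$$

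*On every network, there are scalar problems with $\ell=\sigma=1$ and $G\le1$, and delays, for which $|\mathbf z_\infty-\mathbf z^*|$ is arbitrarily close to $E$.*

*Proof.* The function $H=\sum_iw_i^{k+1}h_i$ is $\sigma$-strongly convex and $\ell$-smooth. So $\Phi(\mathbf z)=\mathbf z-\alpha\nabla H(\mathbf z)$ contracts distances by the factor $1-\alpha\sigma$. By (7), $\alpha\mathbf p_{k+1}=\Phi(\mathbf z_k)-\Phi(\mathbf z_{k+1})$. Hence $|\mathbf p_k|\le(1-\alpha\sigma)^kG$. This proves the first bound and shows that the path of the iterates has length at most $G/\sigma$.

Subtract from (7) the same recursion with $u$ in place of $w^k$, evaluated at the same points $\mathbf z_k$. By (4),

$$|\mathbf p_k-\nabla F(\mathbf z_k)|\le2E\Big(G+\ell\sum_{k'<k}|\mathbf z_{k'+1}-\mathbf z_{k'}|\Big)\le2EG(1+\ell/\sigma).$$

Letting $k\to\infty$ and using strong convexity proves the second bound.

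For the last claim, take $h_i(z)=(z-b_i)^2/2$ with $b\in[0,1]^N$, and $z_0=0$. Then $p_k=z_k-(w^0)^\top b$. Thus $z_\infty=(w^0)^\top b$, whereas $z^*=u^\top b$. ∎

## VII. Two Extremal Networks

We examine two networks on the nodes $\mathbb Z/N\mathbb Z$. The *one-way ring* has $a_{j,j+1}=1$. The *two-way ring* has $a_{j,j\pm1}=1/2$ and is reversible. Both have uniform $u$ and the same gap $\gamma=2\sin^2(\pi/N)$, so $2N/\pi\le M\le N$.

Write $\hat y_p=N^{-1}\sum_jy_j\exp(-2\pi\mathrm i\,pj/N)$. On either ring, $W$ multiplies $\hat y_p$ by an eigenvalue $\lambda_p$, with $|\lambda_p|\le1$ and $|1-\lambda_p|\le2\kappa$. The following lemma converts the movement of any Fourier mode into bias.

**Lemma 10.** *On either ring, if $\varepsilon\le1/2$, then*

$$\varepsilon\sum_t\max_p|1-\lambda_p|\,|\hat x_p(t)|\le6\beta .$$

*Proof.* Put $y=x(t)-x(t+\tau)$ and $g(t)=\sum_{k=t}^{t+\tau-1}\|e(k)\|_1$. We have $y_+\le m(t+\tau)-x(t+\tau)$ and $u^\top y=-g(t)$. Therefore

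$$\|y\|_1=2\|y_+\|_1-u^\top y\le\frac2\kappa\|e(t+\tau)\|_1+g(t).$$

By (6), $|1-\lambda_p^\tau|\,|\hat x_p(t)|\le\|y\|_1+g(t)$. Since $\sum_tg(t)\le\tau\beta$, we obtain

$$\kappa\sum_t\max_p|1-\lambda_p^\tau|\,|\hat x_p(t)|\le(2+2\varepsilon)\beta\le3\beta .$$

Finally, $|\lambda_p^d-1|\le2\kappa d$ gives $\big|\sum_{d=0}^{\tau-1}\lambda_p^d\big|\ge\tau(1-\varepsilon)$. So $|1-\lambda_p^\tau|\ge\tau|1-\lambda_p|/2$. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $N\ge4$, $0<\kappa\le1/2$ and $\tau\ge1$,*

$$E\ge\beta^*\ge c\min\{1,\kappa\tau N\}\quad\text{on the one-way ring},$$

$$E\ge\beta^*\ge c\min\{1,\kappa\tau\sqrt{\log N}\}\quad\text{on the two-way ring}.$$

*Proof.* The quantity $\beta^*$ is nondecreasing in $\tau$. If $\varepsilon>1/2$, replace $\tau$ by $\lfloor1/(2\kappa)\rfloor$, which puts $\varepsilon$ in $[1/4,1/2]$. So we may assume $\varepsilon\le1/2$.

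*One-way ring.* Take $b_j=(1+\cos(2\pi j/N))/2$, so that $\hat b_1=1/4$. With $\delta=\sin(\pi/N)$, we have

$$|1-\lambda_1|=2\kappa\delta,\qquad |\lambda_1|\ge\operatorname{Re}\lambda_1=1-2\kappa\delta^2 .$$

For $0\le t\le1/(4\kappa\delta^2)$, equation (6) gives $|\hat x_1(t)|\ge|\lambda_1|^t/4-\beta\ge1/8-\beta$. Either $\beta\ge1/16$, or Lemma 10 yields

$$6\beta\ge\varepsilon\cdot\frac1{4\kappa\delta^2}\cdot\frac{2\kappa\delta}{16}\ge\frac{\varepsilon N}{32\pi}.$$

*Two-way ring.* Let $K=\lfloor\log_4N\rfloor$. We use a Riesz product of the kind introduced by Salem and Zygmund [18]:

$$b_j=\frac12+\frac14\operatorname{Im}\prod_{k=0}^{K-1}\Big(1+\frac{\mathrm i}{\sqrt K}\cos\frac{2\pi4^kj}{N}\Big).$$

The product has modulus at most $(1+1/K)^{K/2}<2$, so $b\in[0,1]^N$. The combinations of $1,4,\dots,4^{K-1}$ with coefficients in $\{0,\pm1\}$ are distinct integers of absolute value below $N/3$. They are thus distinct modulo $N$, and $\hat b_{4^k}=1/(8\sqrt K)$ for $0\le k<K$.

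Put $\mu_k=1-\lambda_{4^k}=2\kappa\sin^2(\pi4^k/N)$. Then $\mu_k\le1/2$ and $\mu_{k+1}\ge2\mu_k$ in this range. The sets $\mathcal I_k$ of integers in $(1/\mu_k,2/\mu_k]$ are therefore disjoint. They satisfy $1/2\le\mu_k|\mathcal I_k|\le2$, and $(1-\mu_k)^t\ge1/16$ for $t\in\mathcal I_k$.

Parseval's identity gives $\mu_k|\hat y_{4^k}|^2\le\mathcal D(y)$ for every $y$. Write $x(t)=W^tb+\tilde x(t)$, and apply Lemma 10 with $p=4^k$ on $\mathcal I_k$. By Cauchy–Schwarz and Lemma 2,

$$\frac{6\beta}{\varepsilon}\ge\sum_{k<K}\ \sum_{t\in\mathcal I_k}\Big(\frac{\mu_k}{128\sqrt K}-\sqrt{\mu_k\mathcal D(\tilde x(t))}\Big)\ge\sqrt K\Big(\frac1{256}-2\sqrt\beta\Big).$$

So either $\beta\ge2^{-20}$ or $6\beta\ge\varepsilon\sqrt K/512$. ∎

## VIII. Conclusion

A common pilot removes the effect of delays that vary only with time or only with the link. When they vary with both, a small error $\eta$ is guaranteed on all networks of $N$ nodes if and only if $\kappa\tau$ is at most of order $\eta/N$. For reversible weights, the corresponding order is $\eta/\sqrt{\log N}$. The two rings show that networks with the same spectral gap can lie at these two extremes. By Theorem 2, the same thresholds govern the optimisation algorithm (7) at a fixed condition number. We have not optimised the constants. A further question is whether $\tau$ can be replaced by the width of the jitter when each link also has a large constant delay.

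## Appendix A

*Proof of Lemma 7.* Let $\pi_i^t$ be row $i$ of $W^t$, and let $H_t=\sum_iu_i\operatorname{Ent}(\pi_i^t)$, where $\operatorname{Ent}$ is Shannon entropy in nats. Then $H_0=0$ and $H_t\le\ln N$. For $y\in[0,1]^N$, inequality (1) and Pinsker's inequality give

$$\begin{aligned}\mathcal D(W^ty)&\le\|W^ty\|^2-\|W^{t+1}y\|^2=\sum_{i,j}Q_{ij}\big(\pi_j^ty-\pi_i^{t+1}y\big)^2\\&\le\frac12\sum_{i,j}Q_{ij}\operatorname{KL}\big(\pi_j^t\,\big\|\,\pi_i^{t+1}\big)=\frac12(H_{t+1}-H_t).\end{aligned}$$

Both equalities use $\pi_i^{t+1}=\sum_jW_{ij}\pi_j^t$ and $u^\top W=u^\top$. Hence

$$\sum_t\Gamma(t)\le\tfrac12\ln N\le\log_2N .$$

For the second bound, the nonzero eigenvalues of $L$ lie in $[\kappa\gamma,2\kappa]$, and every $y\in[0,1]^N$ has variance at most $1/4$ under $u$. By the spectral theorem,

$$\Gamma(t)\le\tfrac14\max_{\kappa\gamma\le\mu\le2\kappa}\mu(1-\mu)^t .$$

Divide this range into at most $\log_2(4/\gamma)$ intervals, each with some left endpoint $\mu_0$ and right endpoint at most $2\mu_0$. On such an interval, $\mu(1-\mu)^t\le2\mu_0(1-\mu_0)^t$, whose sum over $t$ is $2$. Thus

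$$\sum_t\Gamma(t)\le\tfrac12\log_2(4/\gamma)\le\log_2\sqrt{8/\gamma}.$$

Together, the two bounds prove the lemma. ∎
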